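# Maximizing the Average Attitude of Influenced Individuals: Conditionally Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the attitude model of Fu et al., a node's attitude counts how many times a cascade reaches it. The *average attitude* of a seed set is the expected ratio of total attitude to the number of influenced nodes. On a network with $n$ nodes and a budget of $k$ seeds, the better of the best single seed and the greedy set for total attitude is an $O(\min\{k,\sqrt n\})$-approximation. We prove a matching lower bound. Assume NP $\not\subseteq$ BPP and the Small-Set Expansion Hypothesis. Then, for any fixed $0<\gamma\le1$ and $k=\lfloor n^\gamma\rfloor$, no polynomial-time algorithm improves this guarantee by a polynomial factor, even on acyclic networks with all edge probabilities $1/2$. For $\gamma\le1/3$, the assumption NP $\not\subseteq$ BPP suffices.

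We also study the ratio of expected attitude to expected influence. It can be smaller than the average attitude by a factor of order $\sqrt n$. On acyclic networks without a budget it has an $O(\log n)$-approximation. With a budget, it is hard to approximate within $k^{1-\delta}$ under the Strongish Planted Clique Hypothesis.

## I. Introduction

A campaign that needs committed supporters cares about how strongly people are influenced, as well as how many are. Fu, Padmanabhan, Kumar, Basu, Dorius and Pavan [7] model this strength, called *attitude*, by the number of exposures that a node receives in an independent cascade. They show that a greedy algorithm approximates the maximum total attitude within a constant factor.

To judge whether a seed set produces strongly influenced individuals, they measure the attitude per influenced node. This can mean the expectation of a ratio or a ratio of expectations, and on their five test networks the two differ by at most $0.04$. They report that a second algorithm can nearly double the average obtained by the greedy algorithm. They close by proposing the ratio of attitude to influence as an objective in its own right. We ask how far the greedy algorithm can be improved for this objective.

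Our first contribution answers this for the expected ratio. The greedy set for total attitude is an $O(\sqrt n)$-approximation, and the best single seed is a $k$-approximation. Under the assumptions stated in the abstract, the better of the two achieves the optimal exponent for every polynomial budget (Theorems 4 and 5). In particular, under those assumptions the problem is hard within $n^{1/2-\delta}$ even if any number of seeds may be used.

The lower bound rests on *dilution*. A cascade that leaks into a large crowd, whose members hear the message once, has a low average. In our networks, the probability of avoiding a leak decays exponentially in the size of a union of sets chosen by the seeds. A constant-factor gap in the size of that union therefore becomes a polynomial gap in average attitude.

Our second contribution concerns the ratio of expectations. The two averages can differ by a factor of order $\sqrt n$ (Theorem 3). Under the Strongish Planted Clique Hypothesis, the factor $k$ is nearly optimal for both (Theorem 6). On acyclic networks without a budget, however, the ratio of expectations has an $O(\log n)$-approximation (Theorem 7), in contrast to the lower bound above.

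## II. Related Work

Kempe, Kleinberg and Tardos [8] gave the greedy guarantee for influence maximization, and Fu et al. [7] extended it to total attitude. We know of no earlier approximation bounds specific to either average attitude. Polynomial inapproximability is known for diffusion rules that are not submodular [8, 14]. Reductions of this kind typically attach a large set of nodes as a reward for solving a hard instance. Here the diffusion is the ordinary independent cascade, and the large set is a penalty.

Bai, Iyer, Wei and Bilmes [1] study ratios of general monotone submodular functions, with worst-case guarantees polynomial in $n$. The ratio of expectations has this form, while the expected ratio is an average of such ratios.

The closest work in technique is Manurangsi's $n^{1-\varepsilon}$ hardness for biclique problems under the Small-Set Expansion Hypothesis [10]. His underlying hypergraph problem compares vertex sets of the same size in the Yes and No cases. We need soundness against sets that are larger by any constant factor, and we derive it from theorems of Chan [3] and of Raghavendra, Steurer and Tulsiani [13]. Like [10], we amplify gaps with the randomized product of Berman and Schnitger [2]. Representing a constraint by its satisfying assignments goes back to [4].

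Theorem 6 adapts the randomized product of Manurangsi, Rubinstein and Schramm [11]. Lemma 5 is an elementary acyclic analogue of the Kozma–Nitzan percolation inequality [9]; see [5] for a proof of that inequality.

## III. Preliminaries

A network is a directed graph $G=(V,E)$ with $n$ nodes, no loops or parallel edges, and edge probabilities $p(u,v)$. We write $g\sim G$ for the random subgraph that keeps each edge independently with its probability. Kept edges are *live*.

For a nonempty seed set $S$, let $\mathrm{Inf}_g(S)$ be the number of nodes reachable from $S$ in $g$. Let $\mathrm{Att}_g(S)$ be $|S|$ plus the number of live edges leaving reached nodes. This is the total attitude of [7]. Put
$$\sigma(S)=\mathbb E[\mathrm{Inf}_g(S)],\qquad \sigma_{\mathtt{Att}}(S)=\mathbb E[\mathrm{Att}_g(S)].$$
Every reached non-seed has a live edge from a reached node, and $i$ nodes span at most $i(i-1)$ edges. Hence
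$$\mathrm{Inf}_g(S)\le \mathrm{Att}_g(S)\le \mathrm{Inf}_g(S)^2. \tag{1}$$

Algorithms may be randomized. An *$r$-approximation* returns, with probability at least $2/3$, a feasible set whose value is at least $1/r$ times the optimum.

We use the following case of Chan's theorem on pairwise independent subgroups.

**Theorem 1** (Chan [3]). *Let $h\ge3$, let $q\ge h$ be prime, and let $C=\{(a+bj)_{j=1}^h: a,b\in\mathbb Z_q\}$. Consider systems of constraints $(x_{i_1}-c_1,\dots,x_{i_h}-c_h)\in C$ over $\mathbb Z_q$. For every $\xi>0$, it is NP-hard to distinguish whether some assignment satisfies at least a $1-\xi$ fraction of the constraints or every assignment satisfies at most a $q^{2-h}+\xi$ fraction.*

In a weighted undirected graph, let $\mu$ be the stationary measure of the random walk. Let $e(Y)$ be the probability that a stationary step starts and ends in $Y$.

The *Small-Set Expansion Hypothesis* (SSEH) [12] says that for every $\eta>0$ there is $\beta>0$ for which the following two cases are NP-hard to distinguish: some set $Y$ of measure $\beta$ has $e(Y)\ge(1-\eta)\beta$, or every such set has $e(Y)\le\eta\beta$.

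**Theorem 2** (Raghavendra, Steurer and Tulsiani [13]). *Assume SSEH. There is $\kappa>0$ such that, for every integer $q\ge2$ and every $\xi>0$, the following cases are NP-hard to distinguish.*

- *Yes: some $Y$ has $\mu(Y)=1/q$ and $e(Y)\ge\mu(Y)/2$.*
- *No: every $Y$ has $e(Y)\le\mu(Y)^{1+\kappa}+\xi$.*

This is [13, Theorem 3.5] with its parameter $\varepsilon$ fixed to a small constant. The No case there reads $e(Y)\le\Gamma_{1-\varepsilon/2}(\mu(Y))+\xi$, where $\Gamma$ is Gaussian noise stability. Hypercontractivity gives $\Gamma_c(x)\le x^{2/(1+c)}$.

The *Strongish Planted Clique Hypothesis* (SPCH) [11] is used only in Theorem 6. It says that, for some $\beta\in(0,1/2)$, no $\nu^{o(\log\nu)}$-time algorithm distinguishes the random graph $\mathcal G(\nu,1/2)$ from one with a planted clique of size $\lceil\nu^\beta\rceil$, with error at most $1/3$ in each case.

## IV. Modeling Average Attitude

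**Definition 1.** For a nonempty seed set $S$, the *average attitude* and the *ratio of expectations* are
$$\alpha(S)=\mathbb E\left[\frac{\mathrm{Att}_g(S)}{\mathrm{Inf}_g(S)}\right],\qquad \rho(S)=\frac{\sigma_{\mathtt{Att}}(S)}{\sigma(S)}.$$

By (1), $\mathrm{Att}_g/\mathrm{Inf}_g$ lies in $[1,n]$ and $\mathrm{Att}_g$ lies in $[1,n^2]$. Polynomially many simulations therefore estimate either quantity within any fixed relative error.

**Lemma 1.** *For every nonempty $S$, we have $\sqrt{\sigma_{\mathtt{Att}}(S)/n}\le\alpha(S)\le\sqrt{\sigma_{\mathtt{Att}}(S)}$.*

*Proof.* Multiplying $\alpha(S)\ge1$ and $\alpha(S)\ge\sigma_{\mathtt{Att}}(S)/n$ gives the lower bound. By (1), $\mathrm{Att}_g/\mathrm{Inf}_g\le\sqrt{\mathrm{Att}_g}$, so Jensen's inequality gives the upper bound. ∎

The next example shows dilution in its simplest form.

**Theorem 3.** *Every nonempty seed set satisfies $\alpha(S)\le\sqrt n\,\rho(S)$. There are networks in which one seed achieves $\alpha=\Omega(\sqrt n)$, while every nonempty seed set has $\rho\le4$.*

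*Proof.* Lemma 1 gives $\alpha\le\sqrt{n\rho}\le\sqrt n\,\rho$.

For the example, take a complete directed graph on $r$ nodes with probabilities $1$. One of its nodes has an edge of probability $1/2$ to a new node, which has edges of probability $1$ to $r^2$ further nodes. A cascade from one seed in the clique stays there with probability $1/2$, so $\alpha\ge(r-1)/2$.

Nodes outside the clique have in-degree one. If $S$ meets the clique, then $\mathrm{Att}_g\le2\,\mathrm{Inf}_g+r^2$ and $\sigma(S)\ge r^2/2$, so $\rho(S)\le4$. Otherwise $\mathrm{Att}_g\le2\,\mathrm{Inf}_g$. ∎

## V. Average Attitude Maximization Problem

**Problem 1.** Given a network and a budget $k$, find a nonempty set $S$ of at most $k$ nodes that maximizes $\alpha(S)$.

**Theorem 4.** *Fix a rational $\gamma\in(0,1]$. Restrict Problem 1 to acyclic networks with all edge probabilities $1/2$ and with $k=\lfloor n^\gamma\rfloor$. In each of the following cases, there is no polynomial-time $n^{\varphi-\delta}$-approximation for any fixed $\delta\in(0,\varphi)$.*

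*(a) NP $\not\subseteq$ BPP, $\gamma<1$, and $\varphi=\min\{\gamma,(1-\gamma)/2\}$.*

*(b) NP $\not\subseteq$ BPP, SSEH holds, and $\varphi=\min\{\gamma,1/2\}$.*

We first obtain a constant gap for a problem about small unions. We then amplify it and convert it into a network.

### A. A constant gap

A *test system* consists of a finite set $U_0$, nonnegative weights $w$ on $U_0$, and an explicit distribution over tests. A *test* is a list of at most $b$ subsets of $U_0$. A set $Z\subseteq U_0$ *passes* the test if it contains a member of the list. Let $\mathrm{pass}(Z)$ be the probability of passing a random test.

**Lemma 2.** *Fix $\eta\in(0,1)$ and $L\ge1$. Consider the problem of distinguishing:*

- *Yes: some $Z$ with $w(Z)\le1$ has $\mathrm{pass}(Z)\ge s^\eta$.*
- *No: every $Z$ with $w(Z)\le L$ has $\mathrm{pass}(Z)\le s$.*

*For suitable constants $s\in(0,1)$ and $q=w(U_0)\ge2$, this problem is (a) NP-hard with $b\le s^{-2-\eta}$, and (b) NP-hard with $b=1$ if SSEH holds. The constants may differ in the two parts.*

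*Proof of (a).* Choose $h>4$ with $2/(1-4/h)\le2+\eta$. Let $q$ be a large prime and put $s=q^{-1+4/h}$. Apply Theorem 1 with $\xi=q^{2-h}$.

Let $\pi(x)$ be the probability that a random position of a random constraint holds the variable $x$. The elements of $U_0$ are the pairs $(x,a)$ with $a\in\mathbb Z_q$, and $w(x,a)=\pi(x)$. Each constraint gives a test that lists the satisfying assignments to its variables, written as sets of pairs. Thus $b=q^2\le s^{-2-\eta}$.

In the Yes case, the pairs of a good assignment have weight $1$. They pass with probability at least $1/2$, which exceeds $s^\eta$ for large $q$.

In the No case, let $w(Z)\le L$ and put $Z_x=\{a:(x,a)\in Z\}$. Call $x$ *heavy* if $|Z_x|>q^{1-3/h}$. Since $\sum_x\pi(x)|Z_x|\le L$, at most an $hLq^{-1+3/h}$ fraction of the constraints contain a heavy variable.

Now assign each variable $x$ an independent uniform value from $Z_x$, or any value if $Z_x$ is empty. A passed constraint with no heavy variable is satisfied with probability at least $q^{3-h}$. No assignment satisfies more than a $2q^{2-h}$ fraction of the constraints, so such constraints form at most a $2/q$ fraction. For large $q$,
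$$\mathrm{pass}(Z)\le(hL+2)\,q^{-1+3/h}\le s.$$

*Proof of (b).* Choose an even $h$ with $\kappa h/2>2/\eta$. We will take $q\ge2^h$ large and then $\xi$ small. Put $s=q^{-2/\eta}$.

Let $U_0$ be the vertex set of the graph from Theorem 2, with $w=q\mu$. A test lists one set: the vertices visited by a stationary random walk of $h$ steps. Let $P_Y$ be the walk operator restricted to $Y$. It is self-adjoint on $L^2(\mu)$, and
$$\mathrm{pass}(Y)=\langle1_Y,P_Y^h1_Y\rangle.$$

In the Yes case, the spectral theorem and convexity of $x\mapsto x^h$ give
$$\mathrm{pass}(Y)\ge\mu(Y)\left(\frac{e(Y)}{\mu(Y)}\right)^h\ge\frac{2^{-h}}q\ge s^\eta.$$

In the No case, let $\mu(Z)\le L/q$ and put $\theta=2(L/q)^\kappa$. Every $Y\subseteq Z$ has $e(Y)\le\theta\mu(Y)/2+\xi$. Let $B$ be an inclusion-maximal subset of $Z$, possibly empty, with $e(B)\ge\theta\mu(B)$. Then $\mu(B)\le2\xi/\theta$. Moreover, every $Y\subseteq Z\setminus B$ has $e(Y)\le\theta\mu(Y)$, since otherwise $Y$ could be added to $B$.

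We apply the standard Cheeger argument. Let $f$ be supported on $Z\setminus B$, and let $(x,y)$ be a stationary step. Then
$$\mathbb E\min\{f(x)^2,f(y)^2\}=\int_0^\infty e(\{f^2>a\})\,da\le\theta\|f\|^2,$$
while $\mathbb E\max\{f(x)^2,f(y)^2\}\le2\|f\|^2$. Cauchy–Schwarz gives $\mathbb E|f(x)f(y)|\le\sqrt{2\theta}\,\|f\|^2$. Hence $\|P_{Z\setminus B}\|\le\sqrt{2\theta}$.

A walk inside $Z$ either stays in $Z\setminus B$ or visits $B$. Therefore
$$\mathrm{pass}(Z)\le(2\theta)^{h/2}+2(h+1)\xi/\theta.$$
The first term is $O(q^{-\kappa h/2})$, so it is at most $s/2$ for large $q$. The second is at most $s/2$ for small $\xi$. ∎

### B. Amplification

Fix a rational $\varepsilon\in(0,1/20)$. A *group system* consists of a universe $U$, an integer $z$, and $N$ groups of subsets of $U$, where
$$\ln N\le z\le|U|\le N^\varepsilon.$$
A set $Z\subseteq U$ *serves* a group if it contains one of the group's sets. We distinguish two cases.

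- **Yes:** some $Z$ with $|Z|\le z$ serves at least $N^{1-\varepsilon}$ groups.
- **No:** every $Z$ with $|Z|\le z/\varepsilon$ serves at most $N^\varepsilon$ groups.

**Lemma 3.** *Under randomized polynomial-time reductions with error $o(1)$, distinguishing these cases is (a) NP-hard with at most $N^{2+\varepsilon}$ sets per group, and (b) NP-hard with exactly one set per group if SSEH holds.*

*Proof.* Apply Lemma 2 with $\eta=\varepsilon/2$ and $L=2/\varepsilon$. Let $m\ge|U_0|$ be the size of the instance, which we may assume is large.

Replace each element $u$ by $\lfloor mw(u)\rfloor+1$ copies, in the universe and in every listed set. Call the new universe $U$ and put $z=2m$. Then $z\le|U|\le(q+1)m$.

A set of weight at most $1$ has at most $z$ copies in total. Conversely, if $Z\subseteq U$ has size at most $z/\varepsilon$, then the elements whose copies all lie in $Z$ have total weight at most $L$. The two bounds of Lemma 2 therefore hold with sizes $z$ and $z/\varepsilon$ in place of weights $1$ and $L$.

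Let $t$ be the least integer for which $N=\lceil s^{-t}\rceil$ is at least $|U|^{2/\varepsilon}$. Then $N$ is polynomial in $m$, so $\ln N\le z$. Form each of $N$ groups by drawing $t$ independent tests and listing all unions of one set from each test. A group has at most $b^t$ sets. This is at most $N^{2+\varepsilon}$ in (a), and there is exactly one set in (b).

A fixed $Z$ serves each group independently with probability $\mathrm{pass}(Z)^t$. In the Yes case, the good set serves at least $Ns^{\eta t}\ge N^{1-\varepsilon/2}$ groups in expectation, and the Chernoff bound applies.

In the No case, a set of size at most $z/\varepsilon$ serves at most $Ns^t\le2$ groups in expectation. It serves at least $r=\lceil N^\varepsilon\rceil$ groups with probability at most $2^r/r!\le2^{-r}$. A union bound over the at most $2^{N^{\varepsilon/2}}$ subsets of $U$ finishes the proof. ∎

### C. The network

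Take a group system and a budget $k\ge N$. The integer $F\ge1$ is specified below. Put $M=NF$, let $J\ge NM$ be an integer, and let $\ell$ be the integer with
$$\frac{\varepsilon\ln N}{z}\le2^{-\ell-1}<\frac{2\varepsilon\ln N}{z}. \tag{2}$$
Then $1\le\ell=O(\log N)$. The network has the following parts, and every edge has probability $1/2$.

1. Each element of $U$ is a node. Each set in each group has a *selector*, with an edge to every element of that set.
2. Each element has its own directed path of $\ell$ edges to a common *trigger*.
3. The trigger has edges to $J$ *bystanders*.
4. Each group has $F$ *speakers*. Each of these $M$ speakers has an edge to each of $M$ *listeners*.

We join selectors to speakers in one of two ways.

- In the **direct layout**, every group has one set, $F=1$, and the selector is itself the group's speaker.
- In the **indirect layout**, $F=k$, and every selector has an edge to each speaker of its group.

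The indirect layout lets a group contribute at most $F$ speakers, however many of its selectors are seeded. The choice $F=k$ makes seeding speakers directly worth at most one more group. Both networks are acyclic, and selectors have no incoming edges.

**Lemma 4.** *Suppose $n$ is bounded by a fixed polynomial in $N$, and $N$ is large. In the Yes case, some set of at most $N$ seeds has $\alpha(S)=\Omega(FN^{1-9\varepsilon})$. In the No case, every nonempty set of at most $k$ seeds has $\alpha(S)=O(FN^\varepsilon)$.*

*Proof.* Call $g$ *typical* if at least a quarter of the edges are live in each of the following bundles:

- the edges from any one speaker to the listeners;
- the edges from the trigger to the bystanders;
- in the indirect layout, the edges from any one selector to its speakers.

Each bundle has at least $N$ edges. By Hoeffding's inequality, $g$ is atypical with probability at most $ne^{-N/8}$. Atypical outcomes thus contribute at most $n^2e^{-N/8}=o(1)$ to $\alpha(S)$. Let $X\le M$ denote the number of speakers reached.

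*Yes case.* Let $Z$ be the promised set. In each of $j=\lceil N^{1-\varepsilon}\rceil$ served groups, seed one selector whose set lies in $Z$. The trigger is missed unless the path of some element of $Z$ is entirely live. By (2), it is missed with probability at least
$$(1-2^{-\ell})^z\ge\exp(-2^{1-\ell}z)\ge N^{-8\varepsilon}.$$

So, with probability at least $N^{-8\varepsilon}/2$, the trigger is missed and $g$ is typical. In that event $X\ge jF/4$, and
$$\mathrm{Att}_g(S)\ge\frac{jFM}{16},\qquad \mathrm{Inf}_g(S)\le N+2M+\ell|U|\le4M.$$
Hence $\alpha(S)\ge FN^{1-9\varepsilon}/128$.

*No case.* Let $S$ be any nonempty set of at most $k$ nodes. Both $|S|$ and the number of activated edges leaving the trigger are at most $\mathrm{Inf}_g(S)$. Every other node has at most $|U|+F$ outgoing edges that do not end at listeners. Therefore
$$\frac{\mathrm{Att}_g(S)}{\mathrm{Inf}_g(S)}\le2+|U|+F+Q,\qquad\text{where } Q=\frac{XM}{\mathrm{Inf}_g(S)}.$$
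Since $|U|\le N^\varepsilon$, it remains to bound the contribution of $Q$ on typical outcomes.

On a typical outcome, reaching any speaker reaches at least $M/4$ listeners, and reaching the trigger reaches at least $J/4$ bystanders. Thus
$$Q\le4X,\qquad\text{and}\qquad Q\le4M^2/J\le4F\ \text{ if the trigger is reached.} \tag{3}$$
Let $Z$ be the union of the sets of the seeded selectors.

*Case 1: $|Z|\le z/\varepsilon$.* Every group with a seeded selector is served by $Z$, so there are at most $N^\varepsilon$ such groups. In the direct layout, no other speaker is reached. In the indirect layout, the only others are the at most $k=F$ seeded speakers. Hence $X\le F(N^\varepsilon+1)$, and (3) gives $Q=O(FN^\varepsilon)$.

*Case 2: $|Z|>z/\varepsilon$.* For each $u\in Z$, fix one edge to $u$ from a seeded selector and follow it by the path of $u$. This gives $|Z|$ edge-disjoint routes of length $\ell+1$ from $S$ to the trigger. By (2), the trigger is missed with probability at most
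$$\exp(-2^{-\ell-1}z/\varepsilon)\le1/N.$$
By (3), typical outcomes contribute at most $4F+4M/N=8F$ to $\mathbb E[Q]$. ∎

*Proof of Theorem 4.* Choose $\varepsilon$ so small that
$$\varphi\,\frac{1-10\varepsilon}{1+\varepsilon}>\varphi-\delta.$$
Take a group system from the corresponding part of Lemma 3. Put $n=\lceil N^{(1+\varepsilon)/\varphi}\rceil$ and $k=\lfloor n^\gamma\rfloor$. Since $\varphi\le\gamma$, we have $k\ge N$.

For (a), use the indirect layout. Since $2\varphi+\gamma\le1$, we have $NM=N^2k=o(n)$. Since $\varphi\le1/3$, there are at most $N^{3+\varepsilon}=o(n)$ selectors.

For (b), use the direct layout. Since $\varphi\le1/2$, we have $NM=N^2=o(n)$.

In both cases, $o(n)$ nodes are not bystanders. Choose $J$ so that the network has exactly $n$ nodes. Then $J\ge NM$, and Lemma 4 applies.

The gap in that lemma is $\Omega(N^{1-10\varepsilon})$, which exceeds $n^{\varphi-\delta}$ by a polynomial factor. We can therefore distinguish the two cases by running an $n^{\varphi-\delta}$-approximation and estimating the value of its output by simulation. This would give NP $\subseteq$ BPP. ∎

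### D. A matching algorithm

**Theorem 5.** *In every network, the best single seed is a $k$-approximation for $\alpha$, and likewise for $\rho$. Any feasible set achieving a fraction $c$ of the maximum total attitude is a $\sqrt{n/c}$-approximation for $\alpha$. Consequently, Problem 1 has a polynomial-time $O(\min\{k,\sqrt n\})$-approximation.*

*Proof.* We have $\mathrm{Att}_g(S)\le\sum_{v\in S}\mathrm{Att}_g(\{v\})$, and $\mathrm{Inf}_g(S)\ge\mathrm{Inf}_g(\{v\})$ for every $v\in S$. It follows that
$$\alpha(S)\le\sum_{v\in S}\alpha(\{v\}),\qquad \rho(S)\le\sum_{v\in S}\rho(\{v\}).$$
This proves the first claim.

Next, let $S$ achieve a fraction $c$ of the maximum total attitude, and let $S^*$ maximize $\alpha$. Lemma 1 gives
$$\alpha(S)\ge\sqrt{\sigma_{\mathtt{Att}}(S)/n}\ge\sqrt{c\,\sigma_{\mathtt{Att}}(S^*)/n}\ge\sqrt{c/n}\;\alpha(S^*).$$

Greedy maximization of total attitude achieves a constant $c$ [7]. Estimate $\alpha$ for its output and for all single seeds, and return the best. ∎

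Theorem 4(a) matches this exponent for $\gamma\le1/3$, and Theorem 4(b) matches it for every $\gamma$.

## VI. From the Expected Ratio to the Ratio of Expectations

**Problem 2.** Given a network and a budget $k$, find a nonempty set $S$ of at most $k$ nodes that maximizes $\rho(S)$.

The proof of Theorem 4 relies on rare outcomes with a high ratio, and these hardly affect $\rho$. A different construction shows that the factor $k$ is still nearly optimal.

**Theorem 6.** *Assume SPCH. For every fixed $\delta\in(0,1)$, neither Problem 1 nor Problem 2 has a polynomial-time $k^{1-\delta}$-approximation, even on bipartite networks with all edge probabilities $1$.*

*Proof.* On such networks $\alpha=\rho$. Let $H$ be a planted clique instance on $\nu$ vertices, with $\nu$ large. Fix an integer $C>3/\delta$ and put
$$\lambda=\lceil\log_2\nu\rceil,\qquad r=\lceil\sqrt\lambda\,\rceil,\qquad k=\lambda^C.$$

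Keep each ordered $r$-clique of $H$ independently with probability $2k(2/\lambda^2)^r$. Create $k$ sinks for each vertex of $H$. For each kept clique, create a selector with edges to the $kr$ sinks of its vertices. This takes time $\nu^{O(\sqrt{\log\nu})}$.

*Planted case.* Fix $\lambda^2$ vertices of the planted clique. They contain at least $(\lambda^2/2)^r$ ordered $r$-cliques, so with probability $1-o(1)$ at least $k$ of these are kept. Seeding $k$ of their selectors gives
$$\rho\ge\frac{k^2r}{k+k\lambda^2}\ge\frac{kr}{2\lambda^2}.$$

*Random case.* With probability $1-o(1)$, every vertex set $W$ has fewer than $64\lambda$ vertices with more than $3|W|/4$ neighbors in $W$. To see this, fix $B\subseteq W$ of size $64\lambda$. The quantity $\sum_{v\in B}\deg_W(v)$ is a sum of at most $|B||W|$ independent terms in $[0,2]$, and its mean is at most $|B||W|/2$. By Hoeffding's inequality, it exceeds $3|B||W|/4$ with probability at most $e^{-2\lambda|W|}$. There are at most $(2\nu)^i$ pairs $(B,W)$ with $|W|=i$, so a union bound proves the claim. Condition on such an $H$.

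Let $Z$ be a nonempty set of at most $kr$ vertices. Build an ordered clique in $Z$ one vertex at a time, tracking the set $W$ of common neighbors in $Z$. At most $1+\log_{4/3}|Z|$ steps reduce $W$ to three quarters of its size or less, and each has at most $|Z|$ choices. Every other step has at most $64\lambda$ choices. The number of ordered $r$-cliques in $Z$ is therefore at most
$$2^r(64\lambda)^r(kr)^{1+\log_{4/3}(kr)}\le(256\lambda)^r,$$
where we used $\log^2(kr)=o(r)$.

The expected number of these cliques that are kept is at most $2k(512/\lambda)^r\le1$. So the probability that at least $2\lambda|Z|$ are kept is at most $1/(2\lambda|Z|)!\le2\nu^{-2|Z|}$. By a union bound, with probability $1-o(1)$, any $j\le k$ selectors use at least $j/(2\lambda)$ vertices of $H$.

A seed set $S$ containing $j$ selectors then has attitude $|S|+jkr$ and influence at least $\max\{|S|,jk/(2\lambda)\}$. Hence $\rho(S)\le1+2\lambda r\le3\lambda r$.

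The gap between the two cases is at least $k/(6\lambda^3)>k^{1-\delta}$. Running the approximation a constant number of times and evaluating its outputs would contradict SPCH. ∎

Without a budget, that is, for $k=n$, the two objectives behave differently. Write $P_S(v)$ for the probability that $S$ reaches $v$.

**Lemma 5.** *In an acyclic network, let $T_\theta=\{v:P_S(v)\ge\theta\}$, where $0<\theta\le1$. Then $\theta\,\sigma(T_\theta)\le\sigma(S)$.*

*Proof.* Fix a topological order and a node $x$. For $v\in T_\theta$, let $E_v$ be the event that $v$ is the last node of $T_\theta$, in this order, that reaches $x$ in $g$. These events are disjoint, and their probabilities sum to $P_{T_\theta}(x)$.

The event $E_v$ depends only on edges whose tail is $v$ or a later node. Whether $S$ reaches $v$ depends only on edges whose tail precedes $v$. By independence,
$$P_S(x)\ge\sum_{v\in T_\theta}P_S(v)\Pr[E_v]\ge\theta\,P_{T_\theta}(x).$$
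Summing over $x$ proves the lemma. ∎

**Theorem 7.** *On acyclic networks with $k=n$, Problem 2 has a polynomial-time $O(\log n)$-approximation.*

*Proof.* Put $d(v)=1+\sum_u p(v,u)\le n$ and $d(T)=\sum_{v\in T}d(v)$. Let
$$\tau=\max_{T\ne\emptyset}\frac{d(T)}{\sigma(T)},$$
so that $1\le\tau\le n$.

Whether a node is reached is independent of its outgoing edges. For every nonempty $S$, this and Lemma 5 give
$$\sigma_{\mathtt{Att}}(S)\le\sum_vP_S(v)\,d(v)=\int_0^1d(T_\theta)\,d\theta\le1+\int_{n^{-2}}^1\frac{\tau\,\sigma(S)}{\theta}\,d\theta.$$
Here we used $d(T_\theta)\le n^2$ for $\theta<n^{-2}$. Thus $\rho(S)\le(1+2\ln n)\tau$. Since $\sigma_{\mathtt{Att}}(T)\ge d(T)$, it suffices to find $T$ with $d(T)/\sigma(T)=\Omega(\tau)$.

Average the influence over $O(n^2)$ sampled graphs to obtain a submodular function $\tilde\sigma$. By the Chernoff bound and a union bound, with high probability $\tilde\sigma$ is within a factor $2$ of $\sigma$ on all nonempty sets.

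A set with $d(T)/\tilde\sigma(T)>a$ exists exactly when the submodular function $a\tilde\sigma-d$ has a negative minimum. A minimizer can be found in polynomial time [6]. Trying $a=\frac12,1,2,4,\dots$ up to $2n$ maximizes $d/\tilde\sigma$ within a factor $2$, and so yields the required set. ∎

## VII. Conclusion

Assuming NP $\not\subseteq$ BPP and SSEH, the optimal approximation exponent for average attitude with budget $\lfloor n^\gamma\rfloor$ is $\min\{\gamma,1/2\}$. The greedy algorithm for total attitude, together with a search over single seeds, attains it. Under the same assumptions, on acyclic networks without a budget, the two averages that nearly coincide in the experiments of [7] have very different approximability: $n^{1/2-\delta}$ is impossible for one, while $O(\log n)$ is achievable for the other.

We have not removed SSEH from the tight bound when $\gamma>1/3$. We have also not determined the best ratio in terms of $n$ for Problem 2 with a budget. Finally, our hard networks use directed edges, and the undirected case may be easier.
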